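\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\large\bf Exact and Efficient Pooling of Epochs\\ in Evolutionary Gaussian State-Space Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
In an evolutionary state space model (E-SSM), some parameters are shared by $R$ epochs of length $T$, while the dynamics change from epoch to epoch. We show that the shared parameters can be estimated at the parametric rate under an arbitrary evolution within a compact set. The epochs are assumed independent, stationary and Gaussian. The model must be rational in its parameters and identifiable with nonsingular information, and it must satisfy a generic nondegeneracy condition. We construct an estimator from exactly unbiased estimating equations. It is $\sqrt R$-consistent and asymptotically normal for every fixed $T$ above a threshold. As $T\to\infty$ it attains the Cram\'er--Rao bound, with no restriction on the growth of $R$. Consider in particular $q$ latent AR(2) sources with a positive mixing matrix and unknown, distinct frequencies below a quarter of the sampling rate. For any number of electrodes, epochs of length $4q+1$ suffice. At any fixed length $T\ge4q+1$, the distribution of the evolving parameters can also be estimated, with minimax Wasserstein rate $1/\log R$. Finally, we give an infinitely smooth but non-rational model in which no polynomial rate is possible at any fixed $T$.
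\end{quotation}

\section{Introduction}

This paper asks how much can be learned by pooling many short recordings whose dynamics are not the same. The question comes from the evolutionary state space model (E-SSM) of Gao, Shen, Shahbaba, Fortin and Ombao (2020). They describe local field potentials as noisy mixtures of latent AR(2) oscillators. The mixing matrix and the phases of the autoregressive roots stay fixed throughout an experiment. The moduli of the roots and the variances are free to change in every epoch.

Gao et al.\ single out the pooling of information across epochs as the main difficulty in fitting this model. They address it by blocked resampling, and they give a consistency theorem for maximum likelihood with a fixed number of epochs. They also fix the phases in advance, and leave their estimation for future work. Their data, however, consist of 247 epochs of one second each. At the moduli used in their simulations, an epoch lasts about one decay time of an oscillator. A longer experiment of this kind adds epochs and does not lengthen them.

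Each new epoch brings new unknown parameters, so this is an incidental parameter problem in the sense of Neyman and Scott (1948). In such problems, joint maximum likelihood typically has a bias of order $1/T$ that does not decrease with $R$. General bias corrections lower the order of this bias, but still limit the growth of $R$. Exact solutions are known in special cases, such as incidental intercepts. The E-SSM is harder because its incidental parameters govern the serial dependence itself. No part of an epoch is independent of the rest, and no known filter whitens it.

The contributions of this paper are the following. (1) We solve the incidental parameter problem for stationary Gaussian state-space models with a rational, identifiable and nondegenerate parametrization on a compact set. One estimator is $\sqrt R$-consistent for each sufficiently large fixed $T$, and is efficient as $T\to\infty$ however fast $R$ grows. (2) For the E-SSM with $q$ sources, positive mixing and distinct phases in $(0,\pi/2)$, the length $T=4q+1$ is enough. The phases are estimated from the data, and there may be more sources than electrodes. (3) In the same model, the distribution of the evolving parameters has minimax rate $1/\log R$ for each fixed $T\ge4q+1$. (4) We show by an example that smoothness cannot replace rationality in (1).

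\section{Evolutionary State Space Models}

\subsection{Model for a single epoch}

Let $Y_t=(Y_t(1),\dots,Y_t(p))'$ be a centered stationary Gaussian process. A prime denotes transposition without conjugation. Let $\mu$ be the uniform probability measure on the unit circle $\TT$, and define the spectral density $f$ by
\[
\Gamma(h)=\E Y_{t+h}Y_t'=\int z^hf(z)\,d\mu(z).
\]
For a parameter $\beta$ in an open Euclidean set $\cO$, we assume that
\begin{equation}\label{model}
f_\beta(z)=\frac{Q(z)}{a(z)a(1/z)},\qquad a(z)=1+\sum_{k=1}^na_kz^k,\qquad Q(z)=\sum_{|h|\le d}Q_hz^h .
\end{equation}
The coefficients are real and $Q_{-h}=Q_h'$. The polynomial $a$ has no zero in $|z|\le1$, and $Q$ is positive definite on $\TT$. We collect the free coefficients of $a$ and $Q$ in a vector $\kappa=\kappa(\beta)$. Every stable linear state-space model with a positive definite spectrum has this form.

The information per time point is the matrix $\cI(\beta)$ with entries
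\[
\cI_{ij}=\frac12\int\tr\big(f^{-1}\partial_{\beta_i}f\;f^{-1}\partial_{\beta_j}f\big)\,d\mu
\]
(Whittle, 1953).

\subsection{Model for multiple epochs}

Split the parameter as $\beta=(\theta,\eta)$ and fix a known compact set $\cB\subset\cO$. We observe independent epochs $(Y_1^{(r)},\dots,Y_T^{(r)})$, $r=1,\dots,R$, where epoch $r$ has parameter $(\theta,\eta^{(r)})\in\cB$. Nothing else is assumed about the sequence $\eta^{(r)}$. It may drift, jump or oscillate. We call $(R,T,\theta,\eta^{(1)},\dots,\eta^{(R)})$ a \emph{design}. We use three conditions.

\begin{enumerate}
\item[(C1)] \emph{Rationality.} Each coordinate of $\kappa(\beta)$ is a ratio of polynomials whose denominator has no zero in $\cO$.
\item[(C2)] \emph{Identifiability.} On $\cB$, the map $\beta\mapsto f_\beta$ is one-to-one and $\cI(\beta)$ is nonsingular.
\item[(C3)] \emph{Nondegeneracy.} (i) On $\cB$, the polynomial $a$ has degree exactly $n$, and $Q(\lambda)$ is not the zero matrix at any zero $\lambda$ of $a$. (ii) There is a polynomial map $F(\theta,\kappa)$ such that $F(\theta,\kappa(\beta))=0$ on $\cO$ and $\ker\partial_\kappa F=\operatorname{range}\partial_\eta\kappa$ on $\cB$.
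\end{enumerate}

Condition (C3)(i) says that \eqref{model} is in lowest terms. Condition (C3)(ii) holds whenever $\eta$ can be computed from $(\theta,\kappa)$ by a rational formula with nonvanishing denominator. More generally, suppose that (C1) and (C2) hold and that \eqref{model} is in lowest terms at one point. Then (C3) holds as soon as $\cB$ avoids the zeros of a certain nonzero polynomial. Both facts are proved in Lemma~\ref{generic}.

Our benchmark is the average efficient information
\[
\bar\cI=\frac1R\sum_{r=1}^R\cI^*(\theta,\eta^{(r)}),\qquad
\cI^*=\cI_{\theta\theta}-\cI_{\theta\eta}\cI_{\eta\eta}^{-1}\cI_{\eta\theta}.
\]
To first order in $T$, the Cram\'er--Rao bound for $\theta$ is $(RT\bar\cI)^{-1}$.

\medskip
\noindent\underline{The E-SSM}

\noindent Our main example is
\begin{equation}\label{essm}
Y_t=MS_t+\epsilon_t,\qquad
S_t(l)=2\rho_l^{-1}\cos\psi_l\,S_{t-1}(l)-\rho_l^{-2}S_{t-2}(l)+w_t(l),
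\end{equation}
for $l=1,\dots,q$. The noises are independent, white and Gaussian, with $\Var\epsilon_t=\tau^2I_p$. We write $v_l=\Var S_t(l)$. The set $\cO$ is given by
\begin{equation}\label{range}
M_{il}>0,\qquad 0<\psi_1<\dots<\psi_q<\pi/2,\qquad \rho_l>1,\qquad v_l>0,\qquad\tau^2>0 .
\end{equation}
At a sampling rate of 1000 Hertz, the condition on the phases allows all frequencies between 0 and 250 Hertz.

The scale of the sources may be fixed in either of two ways. One may set $v_l=1$, as in Gao et al.\ (2020). Alternatively, one may set $M_{1l}=1$ and let the variances evolve. After the fixed coordinates are removed, the common parameter is $\theta=(M,\cos\psi_1,\dots,\cos\psi_q)$ and the evolving parameter is $\eta=(\rho,v,\tau^2)$.

\section{Inference}

\subsection{Unbiased statistics from a single epoch}

By a \emph{statistic} we mean a real polynomial in finitely many variables $Y_t(i)$. Its \emph{window} is the number of consecutive time points that it spans. An \emph{exact estimating function} is a statistic $u(Y;\theta)$, or a vector of statistics, that is polynomial in $\theta$ and satisfies
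\[
\E_{(\theta,\eta)}u(Y;\theta)=0\qquad\text{for all }(\theta,\eta)\in\cO .
\]
We need exact estimating functions that carry nearly all the information about $\theta$. They come from three constructions.

First, every polynomial in the autocovariances $\gamma_0,\dots,\gamma_k$ of a \emph{scalar} Gaussian process has an unbiased estimator with window $k+1$, whatever its degree (Lemma~\ref{scalar}). For example,
\[
\gamma_h\gamma_l=\E\big(\tfrac12X_0^2X_hX_l-\tfrac16X_0^3X_{|h-l|}\big).
\]

Second, a score weights the cross-spectrum at frequency $\omega$ by a function of the unknown $\eta$. Estimating this weight from the same epoch creates a bias. We compute the weight from a scalar channel from which frequency $\omega$ has been removed by the notch filter $X_t-2\cos\omega\,X_{t+1}+X_{t+2}$. The bias then vanishes exactly, and the window stays finite (Lemma~\ref{notch}). This plays the role of sample splitting. A suitable notched channel still determines the whole spectral matrix (Lemma~\ref{recover}).

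Third, the resulting statistics have excess variance. We remove it with the operator
\begin{equation}\label{D}
Du=\sum_{t,i}\{Y_{t+1}(i)-Y_{t-1}(i)\}\frac{\partial u}{\partial Y_t(i)} ,
\end{equation}
which generates a family of all-pass filters. Such filters preserve every stationary Gaussian law, so $Du$ always has mean zero. Suitable polynomials in $D$ keep the mean of $u$ and bring its long-run variance arbitrarily close to that of its quadratic part (Lemma~\ref{disperse}).

\subsection{Estimating the common parameter}\label{steps}

For a statistic $u$ with window at most $T$, let $\bar u_r$ be its average over all positions of the window in epoch $r$. Put $\bar u=R^{-1}\sum_r\bar u_r$. The procedure uses a pilot statistic $\vartheta$ and two exact estimating functions $u_0$ and $u$, all with the dimension of $\theta$. They are constructed in Section~S3, and depend only on the model, $\cB$ and $T$.

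\begin{enumerate}
\item[{\bf A.}] Compute the starting value $\bar\vartheta$.
\item[{\bf B.}] From this value, iterate the map $\theta\mapsto\theta+\bar u_0(\theta)$, and call the limit $\tilde\theta$.
\item[{\bf C.}] Take one Newton step, $\hat\theta=\tilde\theta+\hat J^{-1}\bar u(\tilde\theta)$, where $\hat J=-\partial_\theta\bar u(\tilde\theta)$.
\end{enumerate}
If a step is undefined, set $\hat\theta=0$. For standard errors we use
\[
\hat V=\hat J^{-1}\Big\{\frac TR\sum_{r=1}^R\bar u_r(\tilde\theta)\bar u_r(\tilde\theta)'\Big\}(\hat J^{-1})'.
\]

\section{Theory}

Our main result covers short and long epochs at once. Let $d_{BL}$ be the bounded Lipschitz distance, which metrizes weak convergence.

\begin{theorem}\label{main}
Assume (C1)--(C3). There are an integer $T_0$ and a choice of the statistics in Section~\ref{steps} with the following properties, along every sequence of designs with $T\ge T_0$ and $RT\to\infty$.
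\begin{enumerate}
\item[(a)] There are nonrandom, uniformly bounded matrices $V$, depending on the design, such that
\[
d_{BL}\Big(\text{law of }\sqrt{RT}(\hat\theta-\theta),\;N(0,V)\Big)\to0 .
\]
\item[(b)] If $T$ is fixed, then $\hat V-V\to0$ in probability.
\item[(c)] If $T\to\infty$, then $V-\bar\cI^{-1}\to0$. Thus, with no condition on $R$,
\[
(RT\bar\cI)^{1/2}(\hat\theta-\theta)\to N(0,I)\quad\text{in distribution.}
\]
\end{enumerate}
The same holds, possibly with a larger $T_0$, if each epoch has an arbitrary unknown mean vector.
\end{theorem}

By part (a), no asymptotic bias remains at a fixed epoch length. By part (c), removing the bias exactly costs no first-order efficiency as the epochs lengthen. The number of epochs may stay bounded or may grow faster than any given function of $T$. For the E-SSM the threshold is explicit.

\begin{theorem}\label{essmthm}
Consider the centered E-SSM \eqref{essm}--\eqref{range} with any $p\ge1$, any $q\ge1$ and either normalization. Conditions (C1)--(C3) hold on every compact $\cB\subset\cO$, and parts (a)--(c) of Theorem~\ref{main} hold with $T_0=4q+1$.
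\end{theorem}

With three sources, thirteen samples per epoch therefore suffice to estimate the mixing matrix and the frequencies at rate $R^{-1/2}$.

We next turn to the evolution itself. Let $G=R^{-1}\sum_r\delta_{\eta^{(r)}}$ be the distribution of the evolving parameters over the epochs, and let $W_1$ be the Wasserstein distance.

\begin{theorem}\label{evolution}
In the setting of Theorem~\ref{essmthm}, suppose that $\cB$ has nonempty interior, and fix $T\ge4q+1$. There are constants $0<C_1<C_2$ such that, for all large $R$,
\[
\frac{C_1}{\log R}\le\inf_{\hat G}\sup\E\,W_1(\hat G,G)\le\frac{C_2}{\log R}.
\]
The infimum is over all estimators, and the supremum is over all designs with these $R$ and $T$.
\end{theorem}

The theorem applies separately to the early, middle and late stages of an experiment, so their dynamics can be compared even though no single $\eta^{(r)}$ is estimated consistently. It also shows that Theorem~\ref{main} reaches the parametric rate in the presence of a nuisance distribution that can only be learned logarithmically. The last result shows that this depends on the algebraic form of the model.

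\begin{theorem}\label{smooth}
There is a scalar Gaussian MA(1) model on $\cB=[3,4]\times[0,1]$, infinitely differentiable in $(\theta,\eta)$ and satisfying (C2), with the following property. For every fixed $T$ and all large $R$, every estimator satisfies
\[
P\Big(|\hat\theta-\theta|\ge\exp\{-2(\log\log R)^2\}\Big)\ge\frac13
\]
under some design. In particular, no rate $R^{-\alpha}$ with $\alpha>0$ is attainable uniformly.
\end{theorem}

All proofs are in the Supplementary File.

\section{A Comparison to Existing Methods}

\emph{Bias correction.} Projected scores (Li, Lindsay and Waterman, 2003), analytical corrections (Hahn and Kuersteiner, 2002) and the split-panel jackknife (Dhaene and Jochmans, 2015) remove leading terms of the bias. For conditional likelihood models, Bonhomme, Jochmans and Weidner (2026) construct estimating equations that are orthogonal to any chosen order $k$. In panels this allows $R=o(T^k)$. These methods cover many models that ours does not. In general, however, they need $T\to\infty$ and a bound on $R$, and Theorem~\ref{main} needs neither for centered normal limits.

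\emph{Exact elimination.} Lancaster (2002) and Moreira (2009) treat autoregressions with incidental intercepts and common dynamics. Functional differencing (Bonhomme, 2012) is the general framework for exact estimating functions, and ours are instances of it. The framework does not guarantee that informative functions exist, and in many models they do not (Dhaene and Weidner, 2023). The link between polynomial constraints and unbiased estimators of zero goes back to Wijsman (1958). With independent replicates, polynomials in moments have unbiased estimators (Halmos, 1946). Lemmas~\ref{scalar}--\ref{disperse} supply a substitute for such replicates within one dependent series. We know of no earlier general theorem giving exact and efficient estimation when the dynamics of a state-space model are incidental.

\emph{Heterogeneous dynamics.} Robinson (1978) and Pesaran and Yang (2024) estimate moments of a random AR(1) coefficient from autocovariances. In their methods the number of available moments is limited by $T$. Song, Lee and Ng (2026) study the distribution of heterogeneous coefficients in Gaussian panels, including ARMA(1,1) errors. Theorem~\ref{evolution} gives a sharp rate for latent oscillators with a nonrandom evolution. Once Lemma~\ref{scalar} is available, its proof follows the moment-matching method of Tian, Kong and Valiant (2017) and Wu and Yang (2020).

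\emph{Source separation.} When $q\le p$ and the sources have different spectra, second-order methods can recover the mixing directions without knowing the dynamics (Belouchrani et al., 1997). Amari (2000) studies estimating functions for temporally correlated sources. These methods do not estimate common root phases under changing moduli. Granados-Garcia et al.\ (2021) and Granados-Garcia, Prado and Ombao (2023) estimate the phases of AR(2) mixtures by Bayesian methods within a stationary epoch.

\section{An Example}

Take one AR(2) source observed without noise, with common phase $\psi$ and evolving modulus and variance. The Yule--Walker equations give
\[
\gamma_1^2(\gamma_0-\gamma_2)^2=\cos^2\psi\cdot4(\gamma_1^2-\gamma_0\gamma_2)(\gamma_0^2-\gamma_1^2).
\]
Write this as $P_1=\cos^2\psi\cdot P_2$, where $P_2>0$. Lemma~\ref{scalar} gives unbiased estimators of $P_1$ and $P_2$ from three consecutive samples. The ratio of their averages over the epochs is $\sqrt R$-consistent for $\cos^2\psi$, under any evolution in a compact set.

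Averaging the autocovariances first gives the wrong answer. Let $\psi=\pi/3$ and $\gamma_0=1$. Let half of the epochs have $\rho$ near 1 and the other half have $\rho$ large. The averaged autocovariances are then near $(1,1/4,-1/4)$. At this point $P_1/P_2=1/12$, whereas $\cos^2\psi=1/4$. The frequency is overestimated by about 22 percent, however many epochs are recorded.

\section{Concluding remarks}

For rational Gaussian state-space models satisfying (C2) and (C3), an arbitrary evolution of the dynamics does not prevent root-$R$ estimation from epochs of a sufficiently large fixed length. Nor does it prevent efficient estimation as the epochs lengthen.

The theorems establish what is statistically possible. Our statistics come from polynomial approximation, and their degrees and variances may be large, especially near unit roots. We have not studied their numerical performance. We do not claim efficiency at a fixed $T$, or that $4q+1$ is the smallest threshold. Exact unbiasedness uses Gaussianity and stationarity within each epoch, and it would be of interest to know how much survives for non-Gaussian innovations.

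\section*{Supplementary File}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Let $\cH$ be the real Hilbert space of square-integrable $p\times p$ matrix functions on $\TT$ with $g(z)'=g(\bar z)=\overline{g(z)}$. Its inner product is $\langle c,g\rangle=\int\tr(cg)\,d\mu$.

We use Isserlis' formula, the Wick expansion and the diagram formula for cumulants, as in Janson (1997). By Isserlis' formula, the mean $\E_fu$ of a statistic is a polynomial in finitely many autocovariances. It therefore extends uniquely to a polynomial functional on $\cH$, whose gradient at $f$ we denote by $\nabla u\in\cH$. A statistic is \emph{even} if all its monomials have even degree. A functional is \emph{estimable} if it equals $\E_fu$, for some even statistic $u$ and all spectral densities $f\in\cH$.

If a real linear system $Ax=b$ has a unique solution, then $x=(A'A)^{-1}A'b$. Thus the solution is given by a rational formula with nonzero denominator. We use this fact repeatedly.

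\section{Three lemmas on Gaussian polynomials}

\begin{lemma}\label{scalar}
Let $X$ be a scalar centered stationary Gaussian process with autocovariances $\gamma=(\gamma_0,\dots,\gamma_k)'$.
\begin{enumerate}
\item[(a)] Each monomial of degree $m$ in $\gamma$ is the mean of a homogeneous polynomial of degree $2m$ in $X_0,\dots,X_k$. For $\gamma$ in a bounded set, the second moment of this polynomial is at most $C^m$, where $C$ does not depend on $m$.
\item[(b)] Let $Z$ be centered and jointly Gaussian with $X$, with $\Cov(Z_s,X_t)=\sigma_{|s-t|}$. The product of a monomial in $\gamma$ and any one of $\sigma_0,\dots,\sigma_k$ is the mean of a polynomial in $X_0,\dots,X_k,Z_0,\dots,Z_k$.
\end{enumerate}
The polynomials do not depend on the laws of the processes.
\end{lemma}

\begin{proof}
(a) Write $w'X=\sum_{h=0}^kw_hX_h$. Then $\Var(w'X)=b(w)'\gamma$, where $b_0=\sum_lw_l^2$ and $b_h=2\sum_lw_lw_{l+h}$ for $h\ge1$. At $w=(1,0,\dots,0)'$ the Jacobian of $b$ is $2I$. Hence $b$ has a smooth inverse $w(b)$ on a closed cube around $(1,0,\dots,0)'$. For $b$ in this cube,
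\[
\E\,\frac{(w(b)'X)^{2m}}{(2m-1)!!}=(b'\gamma)^m=\sum_{|\alpha|=m}\binom m\alpha b^\alpha\gamma^\alpha .
\]
Apply Lagrange interpolation on the equally spaced grid of $(m+1)^{k+1}$ points in the cube. It expresses each coefficient of this polynomial in $b$ as a fixed linear combination of its values. This gives the estimator.

On an interval of length $\ell$, the $i$th Lagrange basis polynomial has absolute coefficient sum at most $C^m(m/\ell)^m/\{i!(m-i)!\}$. This is at most exponential in $m$, and so is the total weight of the linear combination. Each term has second moment
\[
(b'\gamma)^{2m}\frac{(4m-1)!!}{\{(2m-1)!!\}^2}\le(4b'\gamma)^{2m},
\]
which proves the bound.

(b) We have $\Cov(w'X,\tilde w'Z)=(A_w\tilde w)'\sigma$, where the matrix $A_w$ is linear in $w$ and equals $I$ at $w=(1,0,\dots,0)'$. Shrink the cube so that $A_{w(b)}$ is invertible, and choose $\tilde w(b)$ to make this covariance equal to $\sigma_h$. Then
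\[
\E\big\{(w(b)'X)^{2m+1}\,\tilde w(b)'Z\big\}=(2m+1)!!\,(b'\gamma)^m\sigma_h ,
\]
and we interpolate as before.
\end{proof}

A real vector polynomial $\xi(z)=\sum_s\xi_sz^s$ defines the scalar channel $X_t=\sum_s\xi_s'Y_{t+s}$, whose spectrum is $\xi(z)'f(z)\xi(1/z)$. Let $\gamma(f)$ be the vector of its autocovariances at lags $0,\dots,k+2$. For $z\in\TT$, write $x=(z+z^{-1})/2$. Let $\tg(z;f)$ be the vector of autocovariances at lags $0,\dots,k$ of the notched channel
\[
X_t-2xX_{t+1}+X_{t+2}.
\]
It is linear in $\gamma(f)$, with coefficients polynomial in $x$.

\begin{lemma}\label{notch}
For every real polynomial $P$, every integer $h$ and all $i,j$, the functional
\[
f\mapsto\int P\{\tg(z;f)\}\,z^hf_{ij}(z)\,d\mu(z)
\]
is estimable.
\end{lemma}

\begin{proof}
We may take $P$ to be a monomial of degree $m$. Let $u(X)$ be its estimator from Lemma~\ref{scalar}(a). Encode $u$ by a polynomial $U(\zeta_1,\dots,\zeta_{2m})$, in which $\zeta_1^{t_1}\cdots\zeta_{2m}^{t_{2m}}$ stands for $X_{t_1}\cdots X_{t_{2m}}$. Let a further factor $z^s\tilde z^{\,t}$ stand for $Y_s(i)Y_t(j)$. Consider the even statistic encoded by
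\[
U(\zeta_1,\dots,\zeta_{2m})\,z^h\prod_{l=1}^{2m}(1-\zeta_lz)(1-\zeta_l\tilde z).
\]
By Isserlis' formula, its mean is a sum over the pairings of the $2m+2$ variables. In each term, paired variables are set reciprocal to each other and integrated against the corresponding cross-spectrum.

A pairing that joins $z$ or $\tilde z$ to some $\zeta_l$ makes the product vanish. In every other pairing $\tilde z=1/z$, and the product becomes $\prod_l(1-2x\zeta_l+\zeta_l^2)$. For fixed $z$, multiplying $U$ by this product replaces $X$ by the notched channel in $u(X)$. The sum over pairings of the $\zeta_l$ is therefore $P\{\tg(z;f)\}$. It remains to integrate against $z^hf_{ij}(z)$.
\end{proof}

Let $\Omega(u)$ be the long-run variance of $u$, that is, the sum of its covariances with all of its time shifts. The next lemma adapts an idea from harmonic lattices, where a dispersive linear flow removes higher-order correlations (Dobrushin et al., 1986).

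\begin{lemma}\label{disperse}
Let $u$ be an even statistic of degree at most $m$, and put $u_{[N]}=\{1+D^2/(4m^2)\}^Nu$, with $D$ as in \eqref{D}. Then $\E_fu_{[N]}=\E_fu$ for every $f$. Under $f=f_\beta$,
\[
\Omega(u_{[N]})\to2\int\tr(\nabla u\,f\,\nabla u\,f)\,d\mu\qquad(N\to\infty).
\]
Under (C1), the convergence is uniform on $\cB$, also when $u$ depends polynomially on $\theta$.
\end{lemma}

\begin{proof}
Write $\partial_{t,i}=\partial/\partial Y_t(i)$. Gaussian integration by parts gives, for any statistic $u$,
\[
\E\,Du=\sum_{t,i,s,j}\{\Gamma_{ij}(t-s+1)-\Gamma_{ij}(t-s-1)\}\,\E\,\partial_{s,j}\partial_{t,i}u .
\]
Since $\Gamma_{ji}(-h)=\Gamma_{ij}(h)$, the term in braces changes sign when $(t,i)$ and $(s,j)$ are exchanged. Hence $\E\,Du=0$, which proves the first claim.

Define a tensor-valued function $U_k$ on $\TT^k$ by
\[
U_k(z_1,\dots,z_k)_{i_1\dots i_k}=\frac1{k!}\sum_{t_1,\dots,t_k}\E(\partial_{t_1,i_1}\cdots\partial_{t_k,i_k}u)\,z_1^{t_1}\cdots z_k^{t_k}.
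\]
Its coefficients are those of the $k$th term in the Wick expansion of $u$. It vanishes unless $k$ is even and $k\le m$. The covariance of $u$ with its shift by $t$ is
\[
\sum_{k\ge2}k!\int_{\TT^k}(z_1\cdots z_k)^t\,U_k'\{f(z_1)\otimes\dots\otimes f(z_k)\}\overline{U_k}\,d\mu^k .
\]
The integrands are smooth, so Fourier inversion gives
\begin{equation}\label{lrv}
\Omega(u)=\sum_{k\ge2}k!\int_{z_1\cdots z_k=1}U_k'\{f(z_1)\otimes\dots\otimes f(z_k)\}\overline{U_k},
\end{equation}
with the uniform probability measure on each subtorus.

The derivative of a Gaussian mean with respect to the covariance matrix is half the expected Hessian. Thus $U_2(z,\bar z)_{ij}=(\nabla u)_{ji}(z)$, and the term $k=2$ in \eqref{lrv} is the stated limit.

Next, $\partial_{t,i}D=D\partial_{t,i}+\partial_{t-1,i}-\partial_{t+1,i}$. Since every statistic in the range of $D$ has mean zero, applying $D$ multiplies $U_k$ by $\sum_l(z_l-\bar z_l)$. With $z_l=e^{\ii\omega_l}$, passing from $u$ to $u_{[N]}$ therefore multiplies $U_k$ by
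\[
\Big\{1-m^{-2}\Big(\sum_{l=1}^k\sin\omega_l\Big)^2\Big\}^N\in[0,1].
\]
For $k=2$ this factor equals one on the subtorus. For $k\ge4$, the sum of sines is a nonzero trigonometric polynomial on the subtorus, since it equals 2 at $(\pi/2,\pi/2,\pi,0,\dots,0)$. The factor then tends to zero almost everywhere. It does not depend on $\beta$, and $U_k$ and $f$ are bounded uniformly on $\cB$. Dominated convergence completes the proof.
\end{proof}

\section{Construction of exact estimating functions}

\begin{lemma}\label{recover}
Assume (C3)(i) and fix $\beta_0\in\cB$. There are a filter $\xi$, an integer $k$, and a rational map $K(x,\tg)$ with polynomial denominator $s(x,\tg)$, with the following properties at $\tg=\tg(z;f_\beta)$.
\begin{enumerate}
\item[(a)] For all $z\in\TT$ and $\beta\in\cO$, if $s\ne0$ then $K=\kappa(\beta)$.
\item[(b)] At $\beta=\beta_0$, we have $s\ne0$ for all $z\in\TT$.
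\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of the filter.} Put $n_l=(2d+1)2^l$, and first let the $i$th component of $\xi(\zeta)$ be $\zeta^{n_{2i-1}}+\zeta^{n_{2i}}$. The differences $n_l-n_{l'}$ with $l\ne l'$ are distinct nonzero multiples of $2d+1$. Every entry of $Q$ therefore appears in $\xi(\zeta)'Q(\zeta)\xi(1/\zeta)$ in a block of exponents shared with no other term. So the linear map $Q\mapsto\xi(\zeta)'Q(\zeta)\xi(1/\zeta)$ is injective. It stays injective under small changes of the coefficients of $\xi$.

At $\beta_0$, let $\lambda$ be a zero of $a$. Then $\xi(\lambda)'Q(\lambda)\xi(1/\lambda)$ is a nonzero polynomial in the coefficients of $\xi$. Indeed, $Q(\lambda)\neq0$, and with complex coefficients the vectors $\xi(\lambda)$ and $\xi(1/\lambda)$ can be prescribed independently. After a small real perturbation of $\xi$, this quantity is nonzero for all such $\lambda$.

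\emph{Recovery of $a$.} The notched channel has spectrum $N(\zeta)/\{a(\zeta)a(1/\zeta)\}$, where
\[
N(\zeta)=(\zeta+\zeta^{-1}-2x)^2\,\xi(\zeta)'Q(\zeta)\xi(1/\zeta)=N(1/\zeta).
\]
Let $d_1\ge n$ bound the degree of $N$ for all $Q$, and take $k=d_1+n$. With $a_0=1$,
\begin{equation}\label{YW}
\sum_{j=0}^na_j\tg_{h-j}=\int\zeta^h\frac{N(\zeta)}{a(\zeta)}\,d\mu(\zeta)=0\qquad(h>d_1),
\end{equation}
because the integrand is analytic in the disc and vanishes at zero. The equations with $d_1<h\le d_1+n$ form a square system for $a_1,\dots,a_n$. Whenever its determinant is nonzero, Cramer's rule returns the true $a$.

We check that the determinant is nonzero at $\beta_0$. Suppose that $\sum_{j=1}^nb_j\tg_{h-j}=0$ for $d_1<h\le d_1+n$. By \eqref{YW}, the same holds for all $h>d_1$. Put $b(\zeta)=\sum_{j=1}^nb_j\zeta^j$. The Laurent series on $\TT$ of
\[
\frac{b(1/\zeta)N(\zeta)}{a(\zeta)a(1/\zeta)}
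\]
then has finitely many negative powers, so this function has no pole in $0<|\zeta|<1$. The notch factor vanishes only on $\TT$, so $N(1/\lambda)\ne0$ at each zero $\lambda$ of $a$. Hence $a$ divides $b$. Since $\deg a=n\ge\deg b$ and $b(0)=0$, we get $b=0$.

\emph{Recovery of $Q$.} The coefficients of $N$ are $\sum_{i,j}a_ia_j\tg_{|h+i-j|}$, $|h|\le d_1$. For each $x$ the linear map $Q\mapsto N$ is injective, and its matrix is polynomial in $x$. This gives a rational formula for $Q$. Take $s$ to be the product of the denominators that occur.
\end{proof}

The next proposition is the key step. It says that exact estimating functions can imitate any continuous family of quadratic scores orthogonal to the incidental directions.

\begin{proposition}\label{dense}
Assume (C1)--(C3). Let $c_\beta(z)$ be continuous on $\TT\times\cB$, with $c_\beta\in\cH$ and $\langle c_\beta,\partial_\eta f_\beta\rangle=0$. For every $\varepsilon>0$ there is an even exact estimating function $u$ such that, for all $\beta=(\theta,\eta)\in\cB$, the gradient of $u(\cdot\,;\theta)$ at $f_\beta$ satisfies $\|\nabla u-c_\beta\|\le\varepsilon$.
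\end{proposition}

\begin{proof}
\emph{Step 1: localization.} For each $\beta_0$, Lemma~\ref{recover} gives a relatively open neighborhood
\[
\mathcal U=\{\beta\in\cB:\ s(x,\tg(z;f_\beta))\ne0\text{ for all }z\in\TT\}.
\]
Sums of exact estimating functions are exact, and their gradients add. By a finite partition of unity, we may assume that $c_\beta$ vanishes outside a compact subset of one such $\mathcal U$.

\emph{Step 2: a family of exact estimating functions.} Write $f_\kappa$ for the function \eqref{model} with coefficient vector $\kappa$. Both $f_\kappa(z)$ and $\gamma(f_\kappa)$ are rational in $\kappa$, with denominators that do not vanish for stable $a$. For the first, the denominator is $a(z)a(1/z)$, a polynomial in $x$ and $\kappa$. For the second, note that the autocovariances of a stable autoregression are determined by a nonsingular linear Lyapunov equation.

For general $f$, put $K=K(x,\tg(z;f))$ and define the residuals
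\[
e_1=f(z)-f_K(z),\qquad e_2=\gamma(f)-\gamma(f_K),\qquad e_3=F(\theta,K).
\]
Let $s_1(x,\tg)$ be the polynomial obtained by clearing their denominators and multiplying once more by $s$. At $f=f_\beta$ we have $s_1\ne0$ exactly when $s\ne0$. With $e=(e_1,e_2,e_3)$, the polynomial expression $s_1e$ vanishes at $f=f_{(\theta,\eta)}$ for all $z\in\TT$ and $(\theta,\eta)\in\cO$. If $s\ne0$, this follows from Lemma~\ref{recover}(a) and (C3)(ii). If $s=0$, it follows from the extra factor $s$.

For a triple $W=(W_1,W_2,W_3)$ of matching dimensions, write $W\cdot e=\tr(W_1e_1)+W_2'e_2+W_3'e_3$. Let $W$ be polynomial in $(z,z^{-1},\theta,\tg)$ with real coefficients, and put
\begin{equation}\label{functional}
\Psi(f;\theta)=\int W\{z,\theta,\tg(z;f)\}\cdot s_1e\,d\mu(z).
\end{equation}
This is a polynomial in $\theta$. In each coefficient, the terms containing $f(z)$ are estimable by Lemma~\ref{notch}. The other terms are polynomials in $\gamma(f)$, and are estimable by Lemma~\ref{scalar}. Hence $\Psi(f;\theta)=\E_fu(Y;\theta)$ for an even exact estimating function $u$.

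\emph{Step 3: ideal weights.} Fix $\beta\in\mathcal U$. The derivative of $K$ at $f_\beta$ in the direction $g\in\cH$ has the form $H\gamma(g)$, where $H=H(x,\beta)$ is a continuous real matrix. Thus
\begin{align*}
de_1[g]&=g(z)-\partial_\kappa f(z)\,H\gamma(g),\\
de_2[g]&=\gamma(g)-\partial_\kappa\gamma\,H\gamma(g),\\
de_3[g]&=\partial_\kappa F\,H\gamma(g).
\end{align*}
Differentiating the identity in Lemma~\ref{recover}(a) with respect to $\eta$ gives $H\,\partial_\kappa\gamma\,\partial_\eta\kappa=\partial_\eta\kappa$. Define the real row vector
\[
b'=\int\tr\{c_\beta(z)\,\partial_\kappa f(z)\}\,H\,d\mu(z).
\]
Then $b'\partial_\kappa\gamma\,\partial_\eta\kappa=\langle c_\beta,\partial_\eta f_\beta\rangle=0$. By (C3)(ii), the row vector $b'\partial_\kappa\gamma$ annihilates $\ker\partial_\kappa F$. Therefore
\[
b'\partial_\kappa\gamma=\tilde b'\partial_\kappa F,\qquad\text{where }\tilde b'=b'\partial_\kappa\gamma\,(\partial_\kappa F)^+
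\]
and $+$ denotes the Moore--Penrose inverse. This inverse is continuous on $\cB$, because the kernel has constant dimension $\dim\eta$ by (C2) and (C3)(ii). With these choices all terms containing $\gamma(g)$ cancel, and
\begin{equation}\label{ideal}
\int(c_\beta,b,\tilde b)\cdot de[g]\,d\mu=\langle c_\beta,g\rangle .
\end{equation}

Put $W^*=(c_\beta,b,\tilde b)/s_1$ on $\TT\times\mathcal U$, and $W^*=0$ elsewhere on $\TT\times\cB$. This function is continuous. On $\mathcal U$ we have $e=0$, so $d(s_1e)=s_1\,de$. By \eqref{ideal},
\[
\int W^*\cdot d(s_1e)[g]\,d\mu=\langle c_\beta,g\rangle\qquad\text{for all }\beta\in\cB .
\]

\emph{Step 4: polynomial approximation.} The function $W^*$ depends on $(z,\beta)$ only through $(z,\theta,\tg(z;f_\beta))$. Indeed, suppose that two points have the same image. If $s=0$ there, then $W^*$ vanishes at both. Otherwise they have the same $\kappa$ by Lemma~\ref{recover}(a), and they coincide by (C2). By compactness, $W^*$ is a continuous function on the image.

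By the Stone--Weierstrass theorem, $W^*$ is a uniform limit of polynomials $W$ in $(z,\bar z,\theta,\tg)$. We have $W^*(\bar z,\beta)=\overline{W^*(z,\beta)}$ and $\tg(\bar z;f)=\tg(z;f)$. So replacing the coefficients of $W$ by their real parts does not increase the error.

Since $s_1e=0$ on the model, the derivative of \eqref{functional} at $f_\beta$ is $\int W\cdot d(s_1e)[g]\,d\mu$. Also $\int|d(s_1e)[g]|\,d\mu\le C\|g\|$ uniformly on $\cB$, where $C$ does not depend on $W$. Hence $\|\nabla u-c_\beta\|\le C\sup|W-W^*|$, which can be made smaller than $\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{main}}

\begin{lemma}\label{estimator}
Assume (C1). Let $u_0$ be an exact estimating function with $\|\E_\beta\partial_\theta u_0(Y;\theta)+I\|\le1/8$ on $\cB$. By uniform continuity, choose $\delta>0$ such that
\[
\|\E_\beta\partial_\theta u_0(Y;\theta_1)+I\|\le1/4\qquad\text{for }\beta\in\cB,\ |\theta_1-\theta|\le2\delta .
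\]
Let $\vartheta$ be a statistic with $|\E_\beta\vartheta-\theta|\le\delta$ on $\cB$. Let $u$ be an exact estimating function for which $J=-\E\,\partial_\theta\bar u(\theta)$ has an inverse bounded uniformly over designs. If $T$ is at least as large as the three windows, then parts (a) and (b) of Theorem~\ref{main} hold with
\[
V=RT\,J^{-1}\Var\{\bar u(\theta)\}(J^{-1})'.
\]
\end{lemma}

\begin{proof}
By compactness, $\|\Gamma(h)\|\le C\varrho^{|h|}$ on $\cB$ for some $\varrho<1$. The joint cumulant of $j$ shifts of a fixed statistic is a finite sum over connected Gaussian diagrams. Each diagram contains a spanning tree. It is therefore bounded by a constant times the product of $\varrho^{|t-t'|}$ over the edges of that tree. Summing over the positions of the shifts within an epoch gives $O(T)$, uniformly on $\cB$.

By independence of the epochs, for any fixed statistic $w$ and any $j\ge2$, the $j$th cumulant of $\sqrt{RT}\,\bar w$ is $O\{(RT)^{1-j/2}\}$. In particular, $\bar w-\E\bar w=O_P\{(RT)^{-1/2}\}$. Along any subsequence on which the variance converges, the method of moments gives a normal limit for $\sqrt{RT}(\bar w-\E\bar w)$.

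Apply these bounds to $\vartheta$ and to the finitely many coefficients of $u_0$ and $u$ as polynomials in $\theta$. With probability tending to one,
\[
|\bar\vartheta-\theta|\le2\delta,\qquad|\bar u_0(\theta)|\le\delta,\qquad
\sup_{|\theta_1-\theta|\le2\delta}\|\partial_\theta\bar u_0(\theta_1)+I\|\le1/2 .
\]
On this event, the map in Step B sends the closed ball of radius $2\delta$ around $\theta$ into itself, and contracts distances by the factor $1/2$. So the iteration converges, and $|\tilde\theta-\theta|\le2|\bar u_0(\theta)|=O_P\{(RT)^{-1/2}\}$. A Taylor expansion in Step C gives
\[
\hat\theta-\theta=J^{-1}\bar u(\theta)+O_P\{(RT)^{-1}\}.
\]
Since $\E\bar u(\theta)=0$, part (a) follows.

For fixed $T$, the vectors $\bar u_r(\theta)$ are independent and centered. The coefficients of the polynomials $\bar u_r$ have bounded moments of all orders. The law of large numbers and the consistency of $\tilde\theta$ give part (b).
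\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Define vectors of elements of $\cH$ by
\[
c^\theta=\tfrac12f^{-1}(\partial_\theta f)f^{-1},\qquad
c^\eta=\tfrac12f^{-1}(\partial_\eta f)f^{-1},\qquad
c^*=c^\theta-\cI_{\theta\eta}\cI_{\eta\eta}^{-1}c^\eta .
\]
The definition of $\cI$ gives
\begin{equation}\label{score}
\langle c^*,\partial_\eta f\rangle=0,\qquad\langle c^*,\partial_\theta f\rangle=\cI^*,\qquad
2\int\tr(c_i^*fc_j^*f)\,d\mu=\cI^*_{ij}.
\end{equation}
For an exact estimating function, differentiating $\E_{(\theta,\eta)}u(Y;\theta)=0$ in $\theta$ gives
\begin{equation}\label{jac}
-\E_\beta\partial_\theta u=\langle\nabla u,\partial_\theta f\rangle .
\end{equation}

\emph{Short epochs.} Apply Proposition~\ref{dense} to each coordinate of $(\cI^*)^{-1}c^*$. By \eqref{score} and \eqref{jac}, a small enough $\varepsilon$ gives a function $u_0$ as in Lemma~\ref{estimator}. This fixes $\delta$.

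The autocovariances separate the points of $\cB$. So some polynomial in finitely many of them is within $\delta/2$ of $\theta$ on $\cB$. Let $\vartheta$ be this polynomial evaluated at the sample autocovariances of a window of length $L$. By the cumulant bounds, these converge in every moment as $L\to\infty$, uniformly on $\cB$. Hence $|\E_\beta\vartheta-\theta|\le\delta$ for a large fixed $L$. Let $T_0$ be the larger of the windows of $u_0$ and $\vartheta$. Lemma~\ref{estimator} applies with $u=u_0$ for all $T\ge T_0$.

\emph{Nearly efficient functions.} Apply Proposition~\ref{dense} to $c^*$, and then apply Lemma~\ref{disperse} with the same $m$ and $N$ in all coordinates. The second operation changes neither exactness nor the gradient. By \eqref{score}, \eqref{jac} and polarization, we obtain exact estimating functions for which both $-\E_\beta\partial_\theta u$ and the long-run covariance matrix are as close to $\cI^*$ as we wish, uniformly on $\cB$.

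For a fixed such $u$, the matrix $T\Var\{\bar u_r(\theta)\}$ converges uniformly to the long-run covariance as $T\to\infty$. The eigenvalues of $\bar\cI$ are bounded away from zero and infinity. Thus, for each $j\ge1$, we can choose $u_j$ so that Lemma~\ref{estimator} applies with $u=u_j$, and its matrix $V$ is within $1/j$ of $\bar\cI^{-1}$ for all designs with $T$ large.

\emph{A single estimator.} Lemma~\ref{estimator} holds along every sequence of designs, and $RT\ge T$. We can therefore choose $T_0<T_1<T_2<\cdots$ with the following property. For $j\ge1$ and all designs with $T\ge T_j$, the estimator based on $u_j$ has both $d_{BL}\le1/j$ in part (a) and $\|V-\bar\cI^{-1}\|\le1/j$. Use $u=u_j$ when $T_j\le T<T_{j+1}$, for $j\geq0$. Every sequence of designs has a subsequence on which $T$ is constant or tends to infinity. Parts (a)--(c) follow.

\emph{Unknown means.} It is enough to build all the statistics from the differences $Y_{t+1}-Y_t$, whose spectrum is $|1-z|^2f$. The coefficient vector of this spectrum is $L_0\kappa$ for a fixed injective linear map $L_0$. Condition (C3)(i) is preserved. Condition (C3)(ii) holds with the map
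\[
(\theta,\tilde\kappa)\mapsto\big(F(\theta,L_0^+\tilde\kappa),\ (I-L_0L_0^+)\tilde\kappa\big).
\]
The proof of Proposition~\ref{dense} did not use positive definiteness. It used (C2) only through the injectivity of $\kappa$ and of its derivative. So it applies to the differenced process.

For $t>0$, multiply $c^\theta$, $c^\eta$ and the integrand of $\cI$ by $|1-z|^2/(|1-z|^2+t)$, and form the corresponding $c^*_t$. As $t\to0$, we have $c^*_t\to c^*$ in $\cH$ uniformly on $\cB$. Moreover, $c_t^*=|1-z|^2\tilde c_t$, where $\tilde c_t$ is continuous and orthogonal to $\partial_\eta(|1-z|^2f)$. Applying Proposition~\ref{dense} to $\tilde c_t$ gives exact estimating functions of the differences whose gradients with respect to $f$ approximate $c^*$. The same argument applies to $(\cI^*)^{-1}c^*$.

Finally, $D$ maps polynomials in the differences to polynomials in the differences, and the autocovariances of the differences separate the points of $\cB$. The rest of the proof is unchanged.
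\end{proof}

\section{Condition (C3) and the proof of Theorem~\ref{essmthm}}

\begin{lemma}\label{generic}
Assume (C1) and (C2).
\begin{enumerate}
\item[(a)] Suppose that $\eta=\hat\eta(\theta,\kappa(\beta))$ on a neighborhood of $\cB$, where $\hat\eta$ is rational and its denominator is nonzero at these points. Then (C3)(ii) holds.
\item[(b)] Suppose that (C3)(i) holds at one point of $\cO$. There is a nonzero polynomial in $\beta$, depending only on the model, such that (C3) holds whenever this polynomial has no zero in $\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F$ be $\kappa-\kappa(\theta,\hat\eta(\theta,\kappa))$ with its denominator cleared. The rational function $F(\theta,\kappa(\beta))$ vanishes on an open set, and hence on $\cO$. On $\cB$, the matrix $\partial_\kappa F$ is a nonzero multiple of $I-\partial_\eta\kappa\,\partial_\kappa\hat\eta$. Since $\partial_\kappa\hat\eta\,\partial_\eta\kappa=I$, its kernel is the range of $\partial_\eta\kappa$.

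(b) Let $F$ list generators of the prime ideal of polynomials that vanish on the image of $\beta\mapsto(\theta,\kappa(\beta))$. This map has an injective derivative on $\cB$, so the function field of the image has transcendence degree $\dim\beta$. By the Jacobian criterion, some minor of $\partial F$ of size $\dim\theta+\dim\kappa-\dim\beta$ does not vanish identically on the image. At points of $\cB$ where this minor is nonzero, $\ker\partial F$ equals the range of the derivative of the map, by inclusion and dimension. Restricting to directions with no $\theta$ component gives (C3)(ii).

For (C3)(i), choose a fixed real linear combination of the entries of $z^dQ(z)$ that is coprime to $a$ at the given point. Its resultant with $a$ and the coefficient $a_n$ are nonzero rational functions of $\beta$. Take the product of their numerators and the numerator of the minor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{essmthm}]
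Let $\phi_l(z)=1-2\rho_l^{-1}\cos\psi_l\,z+\rho_l^{-2}z^2$, and let $m_l$ be the $l$th column of $M$. The innovation variance of source $l$ is
\[
\sigma_l^2=v_l\,\frac{(1-\rho_l^{-2})\{(1+\rho_l^{-2})^2-4\rho_l^{-2}\cos^2\psi_l\}}{1+\rho_l^{-2}}>0 .
\]
Then \eqref{model} holds with $n=d=2q$, $a=\prod_l\phi_l$ and
\begin{equation}\label{Q}
Q(z)=\sum_l\sigma_l^2m_lm_l'\prod_{l'\ne l}\phi_{l'}(z)\phi_{l'}(1/z)+\tau^2a(z)a(1/z)I_p .
\end{equation}
This gives (C1). The zeros $\rho_le^{\pm\ii\psi_l}$ of $a$ are distinct, and exactly one term of \eqref{Q} survives at each of them. This gives (C3)(i).

\emph{A rational formula for $\eta$.} Consider the two polynomials $w\mapsto a(we^{\pm\ii\psi_q})$. A common zero yields two zeros of $a$ with ratio $e^{2\ii\psi_q}$. All zeros of $a$ have arguments in $[-\psi_q,\psi_q]$, and $\psi_q<\pi/2$. The two zeros must therefore be $\rho_qe^{\pm\ii\psi_q}$. So the greatest common divisor of the two polynomials is $w-\rho_q$.

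They have the same complex span as the real polynomials
\[
\sum_ka_k\cos(k\psi_q)w^k\qquad\text{and}\qquad\sum_ka_k\frac{\sin(k\psi_q)}{\sin\psi_q}w^k,
\]
whose coefficients are polynomials in $a$ and $\cos\psi_q$. By the rank formula for the Sylvester matrix, their multiples by $1,w,\dots,w^{n-1}$ span the polynomials of degree below $2n$ that vanish at $\rho_q$. Hence $(1,\rho_q,\dots,\rho_q^{2n-1})$ is the only vector with first entry one that is orthogonal to the coefficient vectors of these multiples. This linear system gives a rational formula for $\rho_q$. Divide $a$ by $\phi_q$ and repeat, to obtain all the moduli.

The $(1,1)$ entry of \eqref{Q} is then a linear system for $\sigma_1^2,\dots,\sigma_q^2,\tau^2$. Its solution is unique, as one sees by evaluating at the zeros of $a$. Thus $\eta$ is a rational function of $(\theta,a,Q_{11})$, with nonzero denominator throughout $\cO$.

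\emph{Identifiability.} Let $\gamma_h=\Gamma_{11}(h)$ and $\gamma=(\gamma_0,\dots,\gamma_{4q})'$. Let $y$ be the vector of all $\Gamma_{i1}(h)$ with $1\le i\le p$ and $0\le h\le4q$. With $\lambda_l=\rho_l^{-1}e^{\ii\psi_l}$, we have
\[
\Gamma_{i1}(h)=\sum_lM_{il}M_{1l}v_l\,(\alpha_l\lambda_l^h+\bar\alpha_l\bar\lambda_l^h)\qquad(h\ge1),
\]
where $\operatorname{Re}\alpha_l=1/2$. The Hankel matrix $(\gamma_{h+h'-1})_{h,h'=1}^{2q}$ is a product of two nonsingular Vandermonde matrices and a nonsingular diagonal matrix. So the equations $\sum_ka_k\gamma_{h-k}=0$, $2q<h\le4q$, give $a$ as a rational function of $\gamma$. The coefficients of $Q_{11}$ are $\sum_{i,j}a_ia_j\gamma_{|h+i-j|}$, $|h|\le2q$. Hence $\eta=\hat\eta(\theta,\gamma)$ for a rational $\hat\eta$ with nonzero denominator on the model.

The zeros of $a$ are simple and are ordered by their arguments, so the $\lambda_l$ are smooth functions of $\gamma$. Inverting a Vandermonde matrix and taking real parts expresses $M_{il}M_{1l}v_l$ as a linear function of $\Gamma_{i1}(1),\dots,\Gamma_{i1}(2q)$, with coefficients smooth in $\gamma$. Under either normalization, the case $i=1$ determines $M_{1l}$ and $v_l$. The other cases then determine $M$, and $\tau^2=\gamma_0-\sum_lM_{1l}^2v_l$.

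These formulas are smooth on a neighborhood of the model values. Thus $\beta\mapsto y$ has a smooth left inverse, which proves (C2). Lemma~\ref{generic}(a) now gives (C3)(ii). The formulas also show that $\eta$ is a smooth function of $\gamma$ alone, and that
\begin{equation}\label{affine}
\theta=A_0(\gamma)+A_1(\gamma)y
\end{equation}
for continuous $A_0$ and $A_1$.

\emph{The threshold.} It remains to find $u_0$ and $\vartheta$ for Lemma~\ref{estimator} with windows at most $4q+1$. In the E-SSM, $\Gamma(h)=\Gamma(-h)$. By Lemma~\ref{scalar}, every function that is polynomial in $\gamma$ and affine in the other entries of $y$ is the mean of a statistic with such a window.

Let $s(\theta,\gamma)$ be a polynomial, nonzero on the model, that clears the denominator of $y(\theta,\hat\eta(\theta,\gamma))$. For a polynomial matrix $W(\theta,\gamma)$, choose $u_0$ with
\[
\E_\beta u_0(Y;\theta_1)=W(\theta_1,\gamma)\,s(\theta_1,\gamma)\,\big\{y-y(\theta_1,\hat\eta(\theta_1,\gamma))\big\}.
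\]
This vanishes at $\theta_1=\theta$. Its derivative there is $-Ws\,(\partial_\theta y+\partial_\eta y\,\partial_\theta\hat\eta)$.

Let $A$ consist of the rows of $(\partial_\beta y)^+$ that correspond to $\theta$, so that $A\,\partial_\theta y=I$ and $A\,\partial_\eta y=0$. On the compact set of model values, $A/s$ is a continuous function of $(\theta,\gamma)$. Taking $W$ close to $A/s$ brings the derivative within $1/8$ of $-I$. This fixes $u_0$ and $\delta$. Approximating $A_0$ and $A_1$ in \eqref{affine} by polynomials gives $\vartheta$.
\end{proof}

\section{Proofs of Theorems~\ref{evolution} and~\ref{smooth}}

\begin{lemma}\label{close}
Let $p_s$ be the density of $N(0,\Sigma(s))$, where $\Sigma$ is real analytic near $0$ and $\Sigma(0)$ is positive definite. There are $\delta>0$ and $C$ with the following property. Let $N\ge1$, and let $s_0,\dots,s_N\in[-\delta,\delta]$ be equally spaced with spacing $h\le\delta/(2N)$. Let $\nu_0$ and $\nu_1$ be the probability measures that put mass $2^{1-N}\binom Nl$ at $s_l$, for even $l$ and for odd $l$ respectively. Then
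\[
\Big\|\int p_s\,d\nu_0(s)-\int p_s\,d\nu_1(s)\Big\|_{L^1}\le Ce^{-N}.
\]
\end{lemma}

\begin{proof}
For small $\delta$, the density $p_s$ extends holomorphically to a neighborhood of the complex disc $|s|\le2\delta$, and is bounded on this disc by a fixed integrable function. Cauchy's estimate gives $\|\partial_s^Np_s\|_{L^1}\le CN!\,\delta^{-N}$ on $[-\delta,\delta]$. Up to sign, the difference of the two mixtures is $2^{1-N}$ times an $N$th finite difference. Its norm is thus at most $2C\{Nh/(2\delta)\}^N\le2C\,4^{-N}$.
\end{proof}

Suppose that the parameters of $R$ epochs are drawn independently from $\nu_0$, or independently from $\nu_1$. If $N\ge2\log R$, the two laws of the data are within $O(1/R)$ in total variation. For large $R$, every test between them then has an error probability of at least $1/3$ under some realization of the parameters.

\begin{proof}[Proof of Theorem~\ref{evolution}]
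\emph{Upper bound.} Let $\gamma$ be as in the proof of Theorem~\ref{essmthm}. There we showed that $\eta$ is a smooth function of $\gamma$ near the compact set $\gamma(\cB)$. It is therefore Lipschitz on this set.

By Lemma~\ref{scalar}(a), each moment $R^{-1}\sum_r(\gamma^{(r)})^\alpha$ with $|\alpha|\le m$ has an unbiased estimator with variance at most $C^m/R$. Choose, measurably, points $\hat\beta^{(1)},\dots,\hat\beta^{(R)}\in\cB$ whose moments minimize the sum of absolute differences from these estimates. Let $\hat G$ be the empirical distribution of their $\eta$ components. By the triangle inequality, the sum of absolute differences between the fitted and true moments has expectation at most $C^m/\sqrt R$, with a larger $C$.

A 1-Lipschitz function of $\eta$ is a $C$-Lipschitz function of $\gamma$. Extend it to a cube containing $\gamma(\cB)$, and subtract a constant so that it is bounded by $C$. By Jackson's theorem it is within $C/m$ of a polynomial of degree at most $m$. The coefficients of this polynomial are at most $C^m$, by the interpolation bound in the proof of Lemma~\ref{scalar}. The dual formula for $W_1$ gives
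\[
\E\,W_1(\hat G,G)\le\frac Cm+\frac{C^m}{\sqrt R}.
\]
Take $m$ to be the integer part of a small multiple of $\log R$.

\emph{Lower bound.} Fix an interior point of $\cB$ and vary only $\rho_1$, by an amount $s$. The covariance matrix of an epoch is analytic in $s$. Apply Lemma~\ref{close}, with $\delta$ small enough to stay in $\cB$, $N=\lceil2\log R\rceil$ and $h=\delta/(2N)$. A distribution on the even nodes and a distribution on the odd nodes are at $W_1$ distance at least $h$. So an estimator with error below $h/2$ tells which set of nodes was used. Under some design its error is therefore at least $h/2$ with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
For $k\ge1$ put $N_k=2^k$, $h_k=2^{-2k-1}$ and $s_{k,l}=2^{-k}+lh_k$ for $0\le l\le N_k$. Let $\chi$ be a smooth function supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi(0)=1$. Define
\[
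\varphi(\eta)=\sum_{k\ge1}2^{-k^2}\sum_{l\text{ odd}}\chi\Big(\frac{\eta-s_{k,l}}{h_k}\Big).
\]
The supports are disjoint and accumulate only at zero. On the $k$th block, the $m$th derivative is $O(2^{-k^2+m(2k+1)})$, which decays faster than any power of $2^{-k}$. Thus $\varphi$ is infinitely differentiable, and $0\le\varphi\le1/2$.

Consider the MA(1) model with
\[
\gamma_0=\theta-\varphi(\eta),\qquad\gamma_1=\eta .
\]
Its spectrum is at least $1/2$ on $\cB$. The map $(\theta,\eta)\mapsto(\gamma_0,\gamma_1)$ is a diffeomorphism, so (C2) holds.

Let $k$ be the least integer with $2^k\ge2\log R$. Compare $\theta=3$, with all $\eta^{(r)}$ on the even nodes of block $k$, against $\theta=3+2^{-k^2}$, with all $\eta^{(r)}$ on the odd nodes. In both cases $\gamma_0=3$. For large $R$, Lemma~\ref{close} applies to the MA(1) covariance matrices with $(\gamma_0,\gamma_1)=(3,s)$ at these nodes. Hence, under some design, $|\hat\theta-\theta|\ge2^{-k^2-1}$ with probability at least $1/3$. Finally, $k\le\log_2(4\log R)$, so $2^{-k^2-1}\ge\exp\{-2(\log\log R)^2\}$ for large $R$.
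\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Amari, S. (2000). Estimating functions of independent component analysis for temporally correlated signals. \emph{Neural Comput.} 12, 2083--2107.
\item Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F. and Moulines, E. (1997). A blind source separation technique using second-order statistics. \emph{IEEE Trans. Signal Process.} 45, 434--444.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Rev. Econ. Stud.} 82, 991--1030.
\item Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
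\item Dobrushin, R. L., Pellegrinotti, A., Suhov, Yu. M. and Triolo, L. (1986). One-dimensional harmonic lattice caricature of hydrodynamics. \emph{J. Stat. Phys.} 43, 571--607.
\item Gao, X., Shen, W., Shahbaba, B., Fortin, N. J. and Ombao, H. (2020). Evolutionary state-space model and its application to time-frequency analysis of local field potentials. \emph{Statist. Sinica} 30, 1561--1582. arXiv:1610.07271.
\item Granados-Garcia, G., Fiecas, M., Shahbaba, B., Fortin, N. and Ombao, H. (2021). Brain waves analysis via a non-parametric Bayesian mixture of autoregressive kernels. arXiv:2102.11971.
\item Granados-Garcia, G., Prado, R. and Ombao, H. (2023). Bayesian nonparametric multivariate mixture of autoregressive processes: with application to brain signals. arXiv:2305.08790.
\item Hahn, J. and Kuersteiner, G. (2002). Asymptotically unbiased inference for a dynamic panel model with fixed effects when both $n$ and $T$ are large. \emph{Econometrica} 70, 1639--1657.
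\item Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Lancaster, T. (2002). Orthogonal parameters and panel data. \emph{Rev. Econ. Stud.} 69, 647--666.
\item Li, H., Lindsay, B. G. and Waterman, R. P. (2003). Efficiency of projected score methods in rectangular array asymptotics. \emph{J. R. Stat. Soc. B} 65, 191--208.
\item Moreira, M. J. (2009). A maximum likelihood method for the incidental parameter problem. \emph{Ann. Statist.} 37, 3660--3696.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item Pesaran, M. H. and Yang, L. (2024). Heterogeneous autoregressions in short $T$ panel data models. arXiv:2306.05299.
\item Robinson, P. M. (1978). Statistical inference for a random coefficient autoregressive model. \emph{Scand. J. Statist.} 5, 163--168.
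\item Song, M., Lee, S. and Ng, S. (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.
\item Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. \emph{Adv. Neural Inf. Process. Syst.} 30.
\item Whittle, P. (1953). The analysis of multiple stationary time series. \emph{J. R. Stat. Soc. B} 15, 125--139.
\item Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1028--1045.
\item Wu, Y. and Yang, P. (2020). Polynomial methods in statistical inference: theory and practice. \emph{Found. Trends Commun. Inf. Theory} 17, 402--586.
\end{list}

\end{document}
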